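\documentclass[3p,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\rd}{{\rm d}}
\newcommand{\oX}{\overline{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newdefinition{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{Loss and Gain of Strong Mixing in Max-Stable Processes via $\ell^p$ Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A stationary max-stable process with an $\ell^p$ norm based representation,
$1<p<\infty$, is known to be ergodic or mixing if and only if its denoised version
is. We show that this does not extend to strong mixing or absolute regularity, in
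either direction. On $n$ sites, the $\alpha$- and $\beta$-mixing coefficients of the
two processes differ by a factor of order at most $n$. For the $\beta$-mixing
coefficient, this factor is attained in both directions up to logarithms. In
particular, adding the noise can raise it from $O((\log n)^8/n)$ to $1-o(1)$. For
stationary sequences, both processes are absolutely regular as soon as one of them
has summable $\alpha$-mixing coefficients. If this condition is imposed on the noisy
process, no non-summable rate can replace it. If it is imposed on the denoised
process, it is optimal up to a logarithmic factor. Finally, we construct a process
that is not even strongly mixing although its denoised version is absolutely regular
at the rate $n^{-1/2}(\log n)^{10}$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Limit theorems for statistics of max-stable processes are usually derived from
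strong mixing conditions. It is therefore useful to know which modifications of a
max-stable model preserve these conditions. Here, we consider the addition of a
nugget effect as proposed by Reich and Shaby \cite{RS12}, in the general form due to
Oesting \cite{Oe17}.

Let $S$ be countable and $p\in(1,\infty)$. Let $\{A_i\}_{i\in\NN}$ be the points of a
Poisson process on $(0,\infty)$ with intensity $a^{-2}\rd a$, and let $W_i$ be
independent copies of a non-negative process $W$ with $\EE W(s)=1$, $s\in S$.
Independently, let $U(s)$, $s\in S$, be independent with distribution function
$\Phi_p(x)=\exp(-x^{-p})$. With $\gamma_p=\Gamma(1-1/p)$, put
\begin{equation}\label{eq:pair}
 X(s)=\frac{U(s)}{\gamma_p}\Big(\sum_{i\in\NN}A_i^pW_i(s)^p\Big)^{1/p},
 \qquad \oX(s)=\max_{i\in\NN}A_iW_i(s),\qquad s\in S.
\end{equation}
We call $X$ the noisy and $\oX$ the denoised process. By \cite{Oe17}, $X$ is simple
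max-stable and has the spectral function $UW/\gamma_p$ in the sense of de Haan
\cite{dH84}. Its extremal coefficients, defined by
$\PP(\max_{s\in K}X(s)\le x)=e^{-\theta(K)/x}$, are $\theta(K)=\EE\|W_K\|_p\le|K|$.
Here, $W_K$ is the restriction of $W$ to a finite set $K\subset S$.
\medskip

For a process $Y$ and disjoint sets $I,J\subset S$, the mixing coefficients are
\begin{align*}
 \alpha_Y(I,J)&=\sup_{A,B}|\PP(Y_I\in A,\,Y_J\in B)-\PP(Y_I\in A)\PP(Y_J\in B)|,\\
 \beta_Y(I,J)&=\tfrac12\|\cL(Y_I,Y_J)-\cL(Y_I)\otimes\cL(Y_J)\|,
\end{align*}
where $\|\cdot\|$ is the total variation norm. If $S=\ZZ$ and $Y$ is stationary, we
write $\alpha_Y(n)$ and $\beta_Y(n)$ for the case $I=(-\infty,0]$, $J=[n,\infty)$.
The process is strongly mixing if $\alpha_Y(n)\to0$ and absolutely regular if
$\beta_Y(n)\to0$.

Building on the criteria of Kabluchko and Schlather \cite{KS10}, Oesting \cite{Oe17}
proves that $X$ is stationary, ergodic or mixing if and only if $\oX$ is. He also
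shows that the noise can only increase the pairwise extremal coefficients. Hence,
the pairwise upper bound on $\beta$ due to Dombry and Eyi-Minko \cite{DEM12} is at
least as good for $X$ as for $\oX$. This suggests that the equivalence might extend
to strong mixing, or at least that the noise does no harm. Upper bounds cannot
decide this, and the lack of lower bounds for the $\beta$-mixing coefficients of
max-stable processes has been pointed out in \cite[Remark 3.1]{DEM12} and
\cite{DK18}.
\medskip

In this paper, we show that both suggestions fail, and we determine by how much.
Removing the noise may reveal exact ratios between values of the process. Adding the
noise also replaces a maximum by an $\ell^p$ norm, which depends on all the spectral
functions and not only on the largest one. This may reveal dependence that is almost
invisible in $\oX$.
\medskip

The paper is organized as follows. In Section \ref{sec:bounds}, we bound the mixing
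coefficients of both processes from above and below. It follows that they differ by
a factor $O(n)$ on $n$ sites, and that summability of $\alpha_X$ or $\alpha_{\oX}$
makes both processes absolutely regular. Section \ref{sec:finite} shows that, for
$\beta$, the factor $n$ is optimal in both directions up to logarithms. Section
\ref{sec:remove} shows that the summability of $\alpha_X$ cannot be relaxed at all.
In Section \ref{sec:add}, we show that the summability of $\alpha_{\oX}$ can be
relaxed by at most a logarithmic factor, and that the noise can destroy even strong
mixing.

\section{Two-Sided Bounds for the Mixing Coefficients}\label{sec:bounds}

Throughout, $p\in(1,\infty)$ is fixed and $p'=p/(p-1)$. The letters $c$ and $C$
denote positive constants which depend on $p$ only and may change from line to line.
We use the following standard properties of $\alpha$ and $\beta$
(see \cite{Br05,Br07}).
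\begin{itemize}
\item[(M1)] The coefficient of a pointwise maximum of independent processes is at
 most the sum of their coefficients.
\item[(M2)] The coefficient of $(I,J)$ is the supremum of the coefficients of pairs
 of finite subsets.
\item[(M3)] If two processes agree on $I\cup J$ with probability at least
 $1-\varepsilon$, their coefficients differ by at most $3\varepsilon$.
\end{itemize}
Further, if $\{a_i\}$ is a Poisson process with intensity at most
$\lambda a^{-2}\rd a$, then
\begin{equation}\label{eq:tail}
 \PP\Big(\sum\nolimits_i a_i^p>x^p\Big)\le\EE\sum\nolimits_i\min\{(a_i/x)^p,1\}
 \le\frac{p'\lambda}{x},\qquad x>0.
\end{equation}

For finite, non-empty and disjoint $I,J\subset S$, let
$$\Delta(I,J)=\theta(I)+\theta(J)-\theta(I\cup J),\qquad
 \kappa_p(I,J)=\EE\min\{\|W_I\|_p,\|W_J\|_p\}.$$
Since $(2-2^{1/p})x\le x+y-(x^p+y^p)^{1/p}\le x$ for $0\le x\le y$, we have
\begin{equation}\label{eq:kappa}
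 (2-2^{1/p})\,\kappa_p(I,J)\le\Delta(I,J)\le\kappa_p(I,J).
\end{equation}
Thus, the next theorem says that the extremal coefficients of the noisy process
control the mixing coefficients of both processes.

\begin{theorem}\label{thm:bounds}
Let $X$ and $\oX$ be given by \eqref{eq:pair}, and let $I,J\subset S$ be finite,
non-empty and disjoint. Then, for $Y\in\{X,\oX\}$,
$$\frac{\Delta(I,J)}{8p'\,\theta(I\cup J)}\le\alpha_Y(I,J)\le\beta_Y(I,J)
 \le2p\,\kappa_p(I,J).$$
\end{theorem}
\begin{proof}
Let $V$ be a spectral function of $Y$, independent of $Y$. By
\cite[Thm.~2.1 and Eq.~(19)]{DEM12},
$$\beta_Y(I,J)\le2\,\EE\min\Big\{\max_{s\in I}\frac{V(s)}{Y(s)},\
 \max_{s\in J}\frac{V(s)}{Y(s)}\Big\}.$$
For $Y=\oX$, take $V=W$. Then the maximum over $K\in\{I,J\}$ is at most
$\|W_K/Y_K\|_p$. For $Y=X$, take $V=UW/\gamma_p$. Given $W$ and $Y$, the maximum is
then a $p$-Fr\'echet variable with mean $\|W_K/Y_K\|_p$. As $1/Y(s)$ is standard
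exponential, Jensen's inequality gives
$$\EE\big(\|W_K/Y_K\|_p\mid W\big)\le\Gamma(1+p)^{1/p}\|W_K\|_p\le p\|W_K\|_p.$$
Conditioning on $W$ thus yields the upper bound in both cases.

For the lower bound, write $\theta=\theta(I\cup J)$ and $\Delta=\Delta(I,J)$, so that
$\Delta\le\theta$. The events $\{\max_IX\le\theta\}$ and $\{\max_JX\le\theta\}$ give
$\alpha_X(I,J)\ge e^{-1}(1-e^{-\Delta/\theta})\ge\Delta/(5\theta)$.

For $\oX$, let $u=2p'\theta$ and $E_K=\{\|\oX_K\|_p\le u\}$, $K\in\{I,J\}$. The
numbers $A_i\|(W_i)_K\|_p$ form a Poisson process with intensity
$\theta(K)a^{-2}\rd a$, and their $\ell^p$ norm dominates $\|\oX_K\|_p$. Hence
$\PP(E_K)\ge1/2$ by \eqref{eq:tail}. The number of functions $f=A_iW_i$ with
$\min\{\|f_I\|_p,\|f_J\|_p\}>u$ is Poisson distributed with mean
$\lambda=\kappa_p(I,J)/u$. The event $E_K$ occurs if and only if there is no such
function and the analogous event $E'_K$ occurs for the remaining functions. Both
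$E_I'$ and $E_J'$ are decreasing events. By the Harris--FKG inequality
\cite[Thm.~20.4]{LP17},
$$\PP(E_I\cap E_J)=e^{-\lambda}\PP(E_I'\cap E_J')
 \ge e^{-\lambda}\PP(E_I')\PP(E_J')=e^{\lambda}\PP(E_I)\PP(E_J).$$
Thus $\alpha_{\oX}(I,J)\ge\lambda/4\ge\Delta/(8p'\theta)$.
\end{proof}

\begin{remark}
The upper bound is a variant of \cite[Thm.~2.2]{DEM12}. That result contains the
factor $\EE\max_{s\in K}1/Y(s)$, which grows like $\log|K|$ for independent sites.
Working with $\ell^p$ norms avoids this factor, which is needed to obtain an exact
threshold below.
\end{remark}

\begin{corollary}\label{cor:transfer}
Let $X$ and $\oX$ be given by \eqref{eq:pair} and let $Y,Y'\in\{X,\oX\}$.
\begin{enumerate}
\item For finite disjoint $I,J\subset S$, we have
 $\beta_Y(I,J)\le C\,|I\cup J|\,\alpha_{Y'}(I,J)$.
\item If $S=\ZZ$ and the processes are stationary, then
 $\beta_Y(n)\le C\sum_{k>n/2}\alpha_{Y'}(k)$. In particular, both processes are
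 absolutely regular if $\alpha_X$ or $\alpha_{\oX}$ is summable.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem \ref{thm:bounds} and \eqref{eq:kappa} give
$\kappa_p(I,J)\le C|I\cup J|\alpha_{Y'}(I,J)$, and hence the first assertion. For
the second one, let $I_j=(-2^jn,0]$ and $J_j=[n,n+2^jn)$, $j\ge0$. As $\kappa_p$ is
subadditive in each argument,
$$\kappa_p(I_{j+1},J_{j+1})\le\kappa_p(I_j,J_j)
 +\kappa_p(I_{j+1}\setminus I_j,J_{j+1})+\kappa_p(I_j,J_{j+1}\setminus J_j).$$
Each of the last two pairs has $3\cdot2^jn$ sites and distance at least $2^jn$. The
pair $(I_0,J_0)$ has $2n$ sites and distance $n$. Since $\alpha_{Y'}$ is
non-increasing,
$$\sup_j\kappa_p(I_j,J_j)\le C\sum_{j\ge0}2^jn\,\alpha_{Y'}(2^jn)
 \le C\sum_{k>n/2}\alpha_{Y'}(k).$$
The assertion follows from Theorem \ref{thm:bounds} and (M2).
\end{proof}

\section{Sharpness on Finite Sets}\label{sec:finite}

We first fix a way to describe examples. A \emph{model} is a countable family of
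weights $w_t\ge0$ and random non-negative functions $F_t$ on $S$, called shapes,
whose \emph{scale} $\sigma(s)=\sum_tw_t\EE F_t(s)$ is positive and finite.
Independently for each $t$, take a Poisson process of \emph{amplitudes} $a$ with
intensity $w_ta^{-2}\rd a$, and multiply them by independent copies of $F_t$. If
$\Pi$ is the collection of all these functions, put
$$T(s)=\sum_{f\in\Pi}f(s)^p,\qquad X(s)=\frac{U(s)T(s)^{1/p}}{\gamma_p},\qquad
 \oX(s)=\max_{f\in\Pi}f(s).$$
The pair $(X/\sigma,\oX/\sigma)$ has the form \eqref{eq:pair}: draw $t$ with
probability $\pi_t>0$ and set $W=w_tF_t/(\pi_t\sigma)$. Division by $\sigma$ does
not change mixing coefficients, so we omit it.

The noisy process has the law of the denoised process for the shapes
$UF_t/\gamma_p$. Hence, for both processes, a union of models corresponds to a
maximum of independent processes. We will also use that independent $1$-Fr\'echet
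variables $Z_1,Z_2$ with scales $\sigma_1,\sigma_2$ satisfy
\begin{equation}\label{eq:visible}
 \PP(Z_1\ge Z_2)\le\sigma_1/\sigma_2 .
\end{equation}

Our models consist of a \emph{background} and of \emph{links}. Only the links create
dependence between $I$ and $J$, and the background serves to hide them.

\begin{lemma}\label{lem:hide}
Let $I,J$ be finite and disjoint. Suppose that a model consists of a background,
none of whose functions is non-zero on both $I$ and $J$, and of links $(w_t,F_t)$.
Let $Y$ be the maximum of all functions, $Y^0$ the maximum of the background
functions, and
$$D_K(f)=\cL(Y^0_K\vee f_K)-\cL(Y^0_K),\qquad K\in\{I,J\}.$$
\begin{enumerate}
\item We have
 $\displaystyle\beta_Y(I,J)\le\sum_tw_t\int_0^\infty
 \big\|\EE\{D_I(aF_t)\otimes D_J(aF_t)\}\big\|\,a^{-2}\rd a$.
\item Let $\mu_K$ be the intensity measure of the non-zero restrictions $f_K$ of the
 background functions. Let $\nu_K$ be that of the restrictions $f_K$ of those link
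 functions which are non-zero on both $I$ and $J$. If $\nu_K\le\varepsilon\mu_K$ for
 $K\in\{I,J\}$, then $\alpha_Y(I,J)\le\varepsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
The maxima at the finitely many sites are attained. By (M3), we may therefore
restrict the links to finitely many $t$ and to amplitudes bounded away from zero,
and then pass to the limit. Their intensity measure $\nu$ on $[0,\infty)^{I\cup J}$
is then finite.

The finite signed measures on this space form a commutative Banach algebra under the
convolution $*$ induced by $\vee$, with unit $\delta_0$. Let
$Q=\cL(Y^0_I)\otimes\cL(Y^0_J)$ and
$$\zeta_1=\int(\delta_f-\delta_0)\,\nu(\rd f),\qquad
 \zeta_0=\int(\delta_{f\one_I}+\delta_{f\one_J}-2\delta_0)\,\nu(\rd f).$$
The joint law of $Y_I$ and $Y_J$ is $Q*e^{\zeta_1}$, and the product of their laws
is $Q*e^{\zeta_0}$. The difference equals $H*G$, where
$G=\int_0^1e^{x\zeta_1+(1-x)\zeta_0}\rd x$ is a probability measure and
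$$H=Q*(\zeta_1-\zeta_0)=\int D_I(f)\otimes D_J(f)\,\nu(\rd f).$$
Now $\|H*G\|\le\|H\|$ gives the first assertion.

The preimage of a rectangle $A\times B$ under $y\mapsto y\vee x$ is a rectangle.
Hence $\alpha_Y(I,J)\le\sup_{A,B}|H(A\times B)|$. By the Fock space representation
\cite[Thm.~18.6]{LP17}, a square integrable functional $g$ of a Poisson process
$\Pi$ with intensity $\mu$ satisfies
$\int(\EE\{g(\Pi+\delta_f)-g(\Pi)\})^2\mu(\rd f)\le\operatorname{Var}g(\Pi)$. Thus
$\int D_K(f)(A)^2\mu_K(\rd f)\le1$ for all $A$. The second assertion follows from
the Cauchy--Schwarz inequality, as $D_K(f)=0$ if $f_K=0$.
\end{proof}

In the following, $R$, with or without an index, denotes independent uniform
variables on $[1,2]$. If $Z$ is unit Fr\'echet and $x>0$, the law of $Z\vee xR$ has
the density
$$L(z)=\PP(xR\le z)+x^{-1}z^2\one_{[x,2x]}(z)\le1+4x$$
with respect to the law of $Z$. Its variance satisfies
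\begin{equation}\label{eq:v}
 v(x):=\operatorname{Var}L(Z)\le\min\{4x,16x^2\}.
\end{equation}
Indeed, $\EE L(Z)^2\le\sup L$ gives the first bound, which implies the second one
for $x\ge1/4$. For $x<1/4$, we have $|L-1|\le\one_{(0,2x]}$ and so
$v(x)\le e^{-1/(2x)}\le8x^2$.
\medskip

In the first example below, a link stores in $I$ the position of its largest value
in $J$. The position is written as a sum of random shares, a device borrowed from
additive secret sharing. The shares can be read from $X$, but not from $\oX$.

\begin{theorem}\label{thm:finite}
Let $p\in(1,\infty)$. For each of the following statements and all large $n$, there
is a pair \eqref{eq:pair} on $n$ sites, partitioned into sets $I$ and $J$, which
satisfies it.
\begin{enumerate}
\item $\beta_{\oX}(I,J)\le C(\log n)^8/n$, while $\beta_X(I,J)=1-o(1)$ as
 $n\to\infty$.
\item $\alpha_X(I,J)\le C/n$ and $\beta_X(I,J)\le C(\log n)/n$, while
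 $\alpha_{\oX}(I,J)\ge c$.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Let $M$ be large, $k=\lceil\log M\rceil$ and $q=1+1/k$. Let $J=\ZZ/M\ZZ$. The set
$I$ consists of disjoint blocks $B_{j,x}$, $1\le j\le k$, $x\in\ZZ/M\ZZ$, each of
which has two halves of $k^2$ sites. For a block $B$, let $e_B$ equal $1$ on its
first half, $2$ on its second half and $0$ elsewhere. Let $V$ be a vector of
independent $\Phi_q$ variables on $J$.

The background consists of the shapes $e_B$ and the shape $V/\gamma_q$ (extended by
zero to $I$), all with weight one. There is one link shape $F$, with weight $k$. On
$J$, it equals $M^{-1/q}V$. Let $\tau$ be the position of the maximum of $V$, which
is uniform on $J$. Draw $(x_1,\ldots,x_k)$ uniformly subject to
$x_1+\dots+x_k=\tau$, and call the blocks $B_{j,x_j}$ \emph{marked}. Put
$F=R_je_{B_{j,x_j}}$ on $B_{j,x_j}$, and $F=1$ on the rest of $I$.

\emph{The denoised process on $I$.} On a block $B$, the background maximum is
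$Z_Be_B$ with independent unit Fr\'echet variables $Z_B$. Adding $aF$ turns it into
$a\vee Z'_Be_B$, where $Z'_B=Z_B\vee aR_j$ on the $j$th marked block and $Z'_B=Z_B$
otherwise. Let $L_{j,x}=L(Z_{B_{j,x}})$, where $L$ is the above density with
parameter $a$. Given $\tau$, the law of $(Z'_B)$ has the density
$$g_\tau=\sum_{\omega\in\ZZ/M\ZZ}e^{-2\pi{\rm i}\omega\tau/M}
 \prod_{j=1}^k\Big(\frac1M\sum_xL_{j,x}\,e^{2\pi{\rm i}\omega x/M}\Big)$$
with respect to the law of $(Z_B)$. The term $\omega=0$ is the average $\bar g$ of
$g_\tau$ over $\tau$. For $\omega\neq0$, the $k$ factors are independent and have
second absolute moment $v(a)/M$. By Parseval's identity and \eqref{eq:v},
$$\frac1M\sum_\tau\EE(g_\tau-\bar g)^2=(M-1)\Big(\frac{v(a)}M\Big)^k
 \le M\Big(\frac{4a}M\Big)^k.$$
The map $(Z'_B)\mapsto(a\vee Z'_Be_B)$ does not depend on $\tau$. Hence,
\begin{equation}\label{eq:left}
 \EE\big\|\EE\{D_I(aF)\mid\tau\}-\EE D_I(aF)\big\|\le\sqrt M\,(4a/M)^{k/2}.
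\end{equation}

\emph{The denoised process on $J$.} The background maximum on $J$ is logistic. It
has the law of $\Sigma^{1/q}V$, where $\Sigma$ is independent of $V$ and
$\EE e^{-t\Sigma}=\exp(-t^{1/q})$ (cf.\ \cite{FNR09}). Taking the maximum with an
independent copy of $aM^{-1/q}V$ replaces $\Sigma$ by $\Sigma+a^q/M$. By Fourier
inversion, the density $h$ of $\Sigma$ satisfies
$$\sup h\le\frac1\pi\int_0^\infty e^{-t^{1/q}\cos(\pi/(2q))}\rd t
 =\frac{\Gamma(1+q)}{\pi\cos^q(\pi/(2q))}\le Ck,$$
because $\cos(\pi/(2q))\ge1/(k+1)$. Stable laws are unimodal \cite{Ya78}, so
$\int|h(y-t)-h(y)|\rd y\le2t\sup h$ for $t>0$. Therefore,
\begin{equation}\label{eq:right}
 \|\EE D_J(aF)\|\le Cka^q/M.
\end{equation}

The restrictions $F_I$ and $F_J$ are independent given $\tau$, and $\|D_K\|\le2$.
Thus, the norm in the first part of Lemma \ref{lem:hide} is at most twice the sum of
the bounds \eqref{eq:left} and \eqref{eq:right}. It is also at most $4$. Splitting
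the integral at $a_0=M/(4e)$, we obtain
\begin{equation}\label{eq:onecopy}
 \beta_{\oX}(I,J)\le k\Big\{\frac{2\sqrt M e^{-k/2}}{(k/2-1)a_0}
 +\frac{Ck^2a_0^{1/k}}M+\frac4{a_0}\Big\}\le\frac{Ck^3}M.
\end{equation}

\emph{The noisy process.} The function $T$ takes constant values $T_1(B)$ and
$T_2(B)$ on the halves of a block $B$. Functions proportional to $e_B$ on $B$ cancel
in $G(B)=2^pT_1(B)-T_2(B)$. Hence $G(B)=(2^p-1)\sum a^p$, where the sum runs over the
amplitudes of those links that do not mark $B$.

Let $u=18p'k$. With a probability $c>0$, exactly one link has amplitude above $u$,
and this amplitude is at most $2u$. We condition on this event; from now on, $\tau$
and the marks refer to this link. By \eqref{eq:tail}, with probability at least
$1-8p'k/u-kp'/u=1/2$, the other links satisfy $\sum a^p\le(u/8)^p$ and the
background contributes at most $u^p$ to $T_1$ on each marked block. In this case,
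$$T_1(B)\le(6u)^p\ \text{ and }\ G(B)\le u^p/4\quad\text{if $B$ is marked},
 \qquad G(B)\ge u^p\quad\text{otherwise}.$$
Let $1/\hat T_i(B)$ be the average of $(\gamma_pX(s))^{-p}$ over the $i$th half of
$B$. Then $T_i(B)/\hat T_i(B)$ is an average of $k^2$ independent standard
exponential variables. By Chernoff's bound, these $2kM$ ratios tend to one uniformly
in probability. Recall also that $T_2\le2^pT_1$. Hence, with conditional probability
at least $1/2-o(1)$, the marked blocks are exactly those with
$$\hat T_1(B)\le(7u)^p\qquad\text{and}\qquad2^p\hat T_1(B)-\hat T_2(B)\le u^p/2.$$
Let $\hat\tau\in J$ be the sum of the positions $x$ of all blocks $B_{j,x}$ passing
this test. It is a function of $X_I$.

The link also gives $X(\tau)\ge uU(\tau)M^{-1/q}V(\tau)/\gamma_p$, where
$M^{-1/q}V(\tau)$ has law $\Phi_q$. Thus $X(\tau)>\sqrt k$ with conditional
probability $1-o(1)$. Unconditionally, we get $\PP(X(\hat\tau)>\sqrt k)\ge c$ for
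large $M$. Under $\cL(X_I)\otimes\cL(X_J)$, the same event has probability
$O(k^{-1/2})$, since the scale on $J$ is $1+k\gamma_qM^{-1/q}=1+o(1)$.

Finally, take $k$ independent copies of the model on disjoint sets of sites. The
fraction of copies in which this event occurs exceeds $c/2$ with probability
$1-o(1)$ under the joint law, and with probability $o(1)$ under the product law. So
$\beta_X\to1$, whereas $\beta_{\oX}\le Ck^4/M$ by \eqref{eq:onecopy} and (M1). At
most $3k^4M$ sites are used. Choosing $M$ maximal with $3k^4M\le n$ and adding
independent sites proves the assertion.
\medskip

2. Let $I$ and $J$ consist of $M=\lfloor n/4\rfloor$ pairs of sites each, and again
add independent sites at the end. The background shapes are the indicators of the
pairs, with weight one. The link shape $F$ has weight $\lambda\in(0,1)$. It equals
$(R_1,2R_1)$ on a uniformly chosen pair in $I$, equals $(R_2,2R_2)$ on an
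independently and uniformly chosen pair in $J$, and vanishes elsewhere.

We apply Lemma \ref{lem:hide} to the shapes multiplied by $U/\gamma_p$. As $U(s)^{-p}$
is exponential,
\begin{equation}\label{eq:dom}
 \cL(rU(s))\le2^p\cL(U(s)),\qquad1\le r\le2.
\end{equation}
This yields $\nu_K\le2^{p+1}M^{-1}\mu_K$ and thus $\alpha_X(I,J)\le C/M$.

The density of $aR$ at $z$ is at most $4az^{-2}$. So, by \eqref{eq:dom}, the
restriction to $K$ of a link with amplitude $a$ has a density $h\le2^{p+2}a/M$ with
respect to $\mu_K$. By Mecke's formula, adding such a function to the background on
$K$ gives the likelihood ratio $\sum_fh(f)$, whose variance is
$\int h^2\rd\mu_K\le\sup h$. Hence $\|\EE D_K\|^2\le Ca/M$. Moreover
$\|\EE D_K\|\le2a\sum_{s\in K}\EE F(s)=9a$, since $\PP(Y^0(s)<y)\le y$. The two
restrictions of a link are independent, and so
$$\beta_X(I,J)\le C\int_0^\infty\min\{a^2,a/M,1\}\,a^{-2}\rd a\le C\,\frac{\log M}M.$$

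Let $E_K$ be the event that $\oX$ takes two different values on some pair in $K$. It
requires a link to exceed the background somewhere in $K$, so $\PP(E_K)\le5\lambda$
by \eqref{eq:visible}. Both $E_I$ and $E_J$ occur if exactly one link has amplitude
above $1$ and all other functions are at most $1$ at its four sites. As $\sigma\le4$,
this has probability at least $\lambda e^{-\lambda-16}$. Thus
$\alpha_{\oX}(I,J)\ge\lambda e^{-17}-25\lambda^2$, which is positive for a small
fixed $\lambda$.
\end{proof}

\begin{remark}
For space--time processes with infinitely many spatial sites, no temporal mixing
rate of $\oX$ makes $X$ absolutely regular. Given $\varepsilon_h>0$, $h\in\NN$, choose
examples $(I_h,J_h)$ from the first part with $\beta_{\oX}\le\varepsilon_h$ and
$\beta_X\to1$. Use the disjoint union of these sets as the space. For each $h$ and
$t\in\ZZ$, place an independent copy with $I_h$ at time $t$ and $J_h$ at time $t+h$.
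The resulting processes are stationary in time and satisfy
$\beta_{\oX}(n)\le\sum_{h\ge n}h\varepsilon_h$, but $\beta_X(n)=1$ for all $n$.
\end{remark}

\section{Stationary Processes: Removing the Noise}\label{sec:remove}

From now on, $S=\ZZ$. A \emph{moving model} consists of all translates of a family
of shapes, each translate having the weight of the original shape. Its noisy and
denoised processes are stationary, and its scale is a constant $\sigma$.

Together with Corollary \ref{cor:transfer}, the next theorem shows that a bound
$\alpha_X(n)=O(b_n)$ with non-increasing $b_n$ forces $\oX$ to be strongly mixing if
and only if $\sum_nb_n<\infty$.

\begin{theorem}\label{thm:remove}
Let $p\in(1,\infty)$ and let $b_n>0$ be non-increasing with $\sum_nb_n=\infty$. Then
there is a stationary pair \eqref{eq:pair} such that $\alpha_X(n)\le b_n$ for all
$n\ge2$, while $\oX$ is not strongly mixing.
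\end{theorem}
\begin{proof}
By Cauchy's condensation test, $\sum_n\min\{b_n,1/n\}=\infty$. So we may assume that
$b_n\le1/n$. For $k\ge3$, put
$$r_k=1+1/k,\qquad\varphi_k=\one_{\{0\}}+r_k\one_{\{1\}},\qquad
 w_k=2^{-p}(b_{k+1}-b_{k+2}).$$
Then $\sum_kw_k\le1/8$, and $\sum_kkw_k=\infty$ by summation by parts. Consider the
moving model with the background shape $\one_{\{0,1\}}$ of weight one and the link
shapes $\varphi_k+\varphi_k(\cdot-k)$ of weights $w_k$. Its scale is at most $3$.

Let $n\ge2$, and let $I\subset(-\infty,0]$ and $J\subset[n,\infty)$ be finite. If a
link of type $k$ meets both sets, then $k\ge n-1$, its first piece meets only $I$,
and its second piece meets only $J$. After multiplication of the shapes by
$U/\gamma_p$, Equation \eqref{eq:dom} therefore gives
$\nu_K\le2^p\sum_{k\ge n-1}w_k\,\mu_K\le b_n\mu_K$. Lemma \ref{lem:hide} and (M2)
yield $\alpha_X(n)\le b_n$.

Now consider the pairs $(k,j)$ of a type $k$ and a shift $j$ with $j\le-1$ and
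$j+k\ge n$. Their total weight is $\sum_k(k-n)_+w_k=\infty$, and $w_k\to0$. Hence,
there is a finite set $\Xi$ of such pairs with total weight
$\lambda\in[e^{-16},2e^{-16}]$. Define
$$E_-=\bigcup_{(k,j)\in\Xi}\{\oX(j+1)=r_k\oX(j)\},\qquad
 E_+=\bigcup_{(k,j)\in\Xi}\{\oX(j+k+1)=r_k\oX(j+k)\}.$$
The amplitudes have a diffuse intensity. So, almost surely, $\oX(s+1)=r_k\oX(s)$
holds only if both maxima are attained by the same function. This function must be a
link of type $k$ with a piece starting at $s$. By \eqref{eq:visible}, the
probability of this is at most $2w_k$. Thus $\PP(E_\pm)\le2\lambda$.

Both events occur if exactly one link indexed by $\Xi$ has amplitude above $1$ and
all other functions are at most $1$ at its four sites. This has probability at least
$\lambda e^{-\lambda-12}$. Consequently,
$\alpha_{\oX}(n)\ge\lambda(e^{-13}-4\lambda)\ge e^{-30}$ for all $n$.
\end{proof}

\section{Stationary Processes: Adding the Noise}\label{sec:add}

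To destroy mixing by adding noise, we superpose independent building blocks on
widely separated scales. This is a customary way to obtain counterexamples on strong
mixing conditions (see \cite{Br07}). We say that a moving model has \emph{range} $d$
if its original shapes are supported in $\{0,\ldots,d-1\}$. The restrictions of
either process to sets at mutual distance at least $d$ are then independent.

\begin{lemma}\label{lem:glue}
Let $\eta,\eta'\in\{\alpha,\beta\}$, let $c_0>0$, and let $b_n\ge1/n$ be
non-increasing. For $m$ in an infinite subset of $\NN$, let $r_m\in\NN$ and let
$\cM_m$ be a moving model with range $d_m$, scale $\sigma_m$ and denoised process
$\oX_m$. Assume that
\begin{itemize}
\item[(i)] $r_m^2\sigma_m\to0$ and $\eta_{\oX_m}(r_m)/b_{d_m}\to0$;
\item[(ii)] for every moving model $\cM$ of finite range, the noisy process of
 $\cM\cup\cM_m$ satisfies $\eta'(m)>c_0$ for all large $m$.
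\end{itemize}
Then the union of a subsequence of the $\cM_m$ with the moving model $\cM_0$ of
shape $\one_{\{0\}}$ and weight one satisfies $\eta_{\oX}(n)\le4b_n$ and
$\eta'_X(n)\ge c_0/2$ for all $n$.
\end{lemma}
\begin{proof}
We choose $m_1<m_2<\dots$ and finite sets $G_1,G_2,\ldots\subset\ZZ$ recursively.
Take $m_k$ so large that both quantities in (i) are at most $2^{-k}$, that
$|G_j|\sigma_{m_k}\le2^{-k}c_0/6$ for all $j<k$, and that the inequality in (ii)
holds for $\cM=\cM_0\cup\cM_{m_1}\cup\dots\cup\cM_{m_{k-1}}$. By (M2), this
inequality already holds for the restriction to some finite set $G_k$. By
\eqref{eq:visible}, the later models change the noisy process on $G_k$ with
probability at most $c_0/6$. Thus (M3) gives $\eta'_X(m_k)\ge c_0/2$ for all $k$.
The lower bound follows by monotonicity.

Now fix $n$, and set each $\oX_{m_k}$ to zero on the possibly empty interval
$[n,r_{m_k})$. Its coefficient between $(-\infty,0]$ and $[n,\infty)$ then vanishes
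if $n\ge d_{m_k}$. Otherwise, it is at most $2^{-k}b_{d_{m_k}}\le2^{-k}b_n$. By
\eqref{eq:visible}, the modification changes $\oX$ with probability at most
$\sum_{k:\,r_{m_k}>n}r_{m_k}\sigma_{m_k}\le1/n$. By (M1) and (M3),
$\eta_{\oX}(n)\le b_n+3/n\le4b_n$.
\end{proof}

The two examples below rely on different effects. In the first one, a link writes
the same word at two distant places, at a level so low that it rarely affects $\oX$.
In the second one, each piece of a link is a maximum of two background functions. In
$\oX$, it looks like an accidental overlap. In $X$, it stands out, since no $\ell^p$
sum of background functions has this form.

\begin{theorem}\label{thm:add}
Let $p\in(1,\infty)$. For each of the following statements, there is a stationary
pair \eqref{eq:pair} which satisfies it.
\begin{enumerate}
\item $\oX$ is absolutely regular and $\alpha_{\oX}(n)=O((\log n)^{8p+12}/n)$, while
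 $X$ is not absolutely regular.
\item $\beta_{\oX}(n)=O((\log n)^{10}/\sqrt n)$, while $X$ is not strongly mixing.
\end{enumerate}
\end{theorem}
\begin{proof}
In both parts, we apply Lemma \ref{lem:glue} with a non-increasing sequence
$b_n\ge1/n$ of the stated order, and $m$ is large. To verify (ii), fix $\cM$ with
range $d$. The noisy process of $\cM\cup\cM_m$ can be written as
$X=X^{\cM}\vee(UT_m^{1/p}/\gamma_p)$, where $X^{\cM}$, $U$ and the function $T_m$ of
the model $\cM_m$ are independent. Put
$$\xi(s)=\one\{\gamma_pX(s)\le1\},\qquad\pi_0=\PP(\gamma_pX^{\cM}(0)\le1)>0.$$
Given the Poisson process $\Pi_m$ of $\cM_m$, the restrictions of $\xi$ to sets at
mutual distance at least $d$ are independent, and
\begin{equation}\label{eq:xi}
 \EE\{\xi(s)\mid\Pi_m\}=\pi_0e^{-T_m(s)}.
\end{equation}
Terms $O(\cdot)$ and $o(1)$ in the verification of (ii) may depend on $\cM$, but the
constants $C$ do not.
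\medskip

1. Let $N=\lceil3\log_2m\rceil$, $\ell=\lceil N^{2p+2}\rceil$ and $r=r_m=N\ell$. For a
uniform word $z\in\{0,1\}^N$, put
$\varphi_z=\sum_{i=1}^Nz_i\one_{[(i-1)\ell,i\ell)}$. The model $\cM_m$ has the
background shape $\varphi_z$ with weight $r^{-4}$ and the link shape
$\varphi_z+\varphi_z(\cdot-3m)$ with weight $1/(Nm)$. It has range $d_m=4m$ and scale
$\sigma_m\le r^{-3}+2r/m$, so $r^2\sigma_m\to0$.

No single piece meets both $(-\infty,0]$ and $[r,\infty)$, and each piece of a link
has the law of a background shape. So the second part of Lemma \ref{lem:hide} gives
$$\alpha_{\oX_m}(r)\le\frac{r^4}{Nm}\le C\,\frac{(\log m)^{8p+11}}m.$$
This proves (i) for $\eta=\alpha$.

For $x\in\ZZ$, define a word $\hat z(x)$ as follows. Its $i$th letter is $1$ if and
only if the average of $\xi$ over $x+[(i-1)\ell,i\ell)$ is less than
$\pi_0(1-N^{-p}/3)$. Call a word \emph{rare} if $\hat z(0)$ equals it with
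probability at most $m^{-2}$. At most $m^2$ of the $2^N\ge m^3$ words are not rare.
Let $E$ be the event that, for some $x\in(-2m,-m]$, the words $\hat z(x)$ and
$\hat z(x+3m)$ are equal and rare. These words depend on $X$ on $(-\infty,0]$ and on
$[m,\infty)$, respectively. By stationarity, $E$ has probability at most $1/m$ under
the product of the two laws.

With probability $e^{-1}$, exactly one link with shift $x\in(-2m,-m]$ has amplitude
above $1/N$. Condition on this event. The word $z$ of this link is uniform, and hence
rare with probability $1-o(1)$. By \eqref{eq:tail}, except with probability
$O(rN\sigma_m)=o(1)$, the other functions contribute at most $N^{-p}/6$ to $T_m$ at
each site of $x+[0,r)$ and $x+3m+[0,r)$. In this case, the mean \eqref{eq:xi} is at
most $\pi_0(1-N^{-p}/2)$ where the letter is $1$, and at least $\pi_0(1-N^{-p}/6)$
where it is $0$. Each average of $\xi$ has conditional variance at most $2d/\ell$. By
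Chebyshev's inequality, one of the $2N$ letters is misread with probability
$O(N^{2p+1}/\ell)=o(1)$. Hence $\PP(E)\ge e^{-1}-o(1)$, and (ii) holds for
$\eta'=\beta$ and $c_0=1/3$.

It remains to make $\oX$ absolutely regular. As $\oX$ does not depend on $p$, Theorem
\ref{thm:bounds} applies to it with $q=2p+4$ in place of $p$. For a model with scale
at least one, this gives
$$\beta_{\oX}(I,J)\le2q\sum_tw_t\,\EE\min\{\|(F_t)_I\|_q,\|(F_t)_J\|_q\}.$$
Let $I\subset(-\infty,0]$ and $J\subset[n,\infty)$. Then $\cM_0$ contributes nothing
to this sum, and neither does $\cM_m$ if $4m\le n$. In any case, $\cM_m$ contributes
at most
$$\varepsilon_m=\Big(r\cdot r^{-4}+\frac{4m}{Nm}\Big)(2r)^{1/q}\le CN^{-1/q}.$$
We apply Lemma \ref{lem:glue} to a set of indices $m$ over which $\varepsilon_m$ is
summable. Then $\beta_{\oX}(n)\le2q\sum_{m>n/4}\varepsilon_m\to0$, the sum running
over this set.
\medskip

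2. Let $\ell=\lceil(\log m)^2\rceil$, $r_m=3\ell$ and $\psi=\one_{[0,2\ell)}$. Let
$\varphi$ and $\varphi'$ be independent copies of $R_1\psi\vee R_2\psi(\cdot-\ell)$,
and let $u,u'$ be independent and uniform on $\{0,\ldots,m-1\}$. The model $\cM_m$
has the background shape $\psi$ with weight $\ell^{-4}$ and the link shape
$$\varphi(\cdot-2\ell u)+\varphi'(\cdot-6\ell m-2\ell u')$$
with weight $\lambda/(\ell m)$. The constant $\lambda\in(0,1)$ is chosen below. The
range is $d_m=9\ell m$, and $\sigma_m\le2\ell^{-3}+12/m$, so $r_m^2\sigma_m\to0$.

\emph{Condition (i) for $\eta=\beta$.} Let $I\subset(-\infty,0]$ and
$J\subset[r_m,\infty)$ be finite. Neither a background function nor a single piece
meets both sets. So a link $f=f^1+f^2$ with left piece $f^1$ and right piece $f^2$
satisfies $D_I(f)\otimes D_J(f)=D_I(f^1)\otimes D_J(f^2)$; both sides vanish if $f^2$
meets $I$ or $f^1$ meets $J$. For a given shift and amplitude $a$, the two pieces are
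independent.

The background maximum is $\max_jZ_j\psi(\cdot-j)$, where the $Z_j$ are independent
$1$-Fr\'echet variables with scale $\ell^{-4}$. Adding a piece replaces
$(Z_j,Z_{j+\ell})$ by $(Z_j\vee aR_1,Z_{j+\ell}\vee aR_2)$ for one of $m$ disjoint
pairs of indices, chosen uniformly. The likelihood ratio is therefore an average of
$m$ independent variables with mean one. By \eqref{eq:v}, each has variance
$(1+v(a\ell^4))^2-1\le48a^2\ell^8$. Hence both $\|\EE D_I(f^1)\|^2$ and
$\|\EE D_J(f^2)\|^2$ are at most $48a^2\ell^8/m$. At most $d_m$ shifts contribute,
and Lemma \ref{lem:hide} gives
$$\beta_{\oX_m}(r_m)\le9\lambda\int_0^\infty\min\{4,48a^2\ell^8/m\}\,a^{-2}\rd a
 \le C\,\frac{(\log m)^8}{\sqrt m}.$$
As $b_{d_m}$ is of order $(\log m)^9/\sqrt m$, condition (i) holds.

\emph{Condition (ii) for $\eta'=\alpha$.} Define
$$\Psi(x)=\frac1\ell\sum_{s=x}^{x+\ell-1}
 \Big\{\frac{\xi(s-\ell)\xi(s+\ell)\xi(s+3\ell)}{\pi_0^3}
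 -\frac{\xi(s)\xi(s+2\ell)}{\pi_0^2}\Big\}.$$
For $\ell\ge d$, the $s$th summand has conditional mean
$H(s)=e^{-P(s)}-e^{-Q(s)}$ by \eqref{eq:xi}, where
$$P(s)=T_m(s-\ell)+T_m(s+\ell)+T_m(s+3\ell),\qquad Q(s)=T_m(s)+T_m(s+2\ell).$$
Put $\varepsilon=\frac14e^{-4^p}(1-e^{-1})$. Let $E_-$ be the event that
$\Psi(x)>2\varepsilon$ for some $x\in[-4\ell m,-\ell m]$, and let $E_+$ be the same
event for $x\in[2\ell m,5\ell m]$. They depend on $X$ on $(-\infty,0]$ and on
$[m,\infty)$, respectively.

By greedy colouring, the indices $s$ in $\Psi(x)$ can be split into at most $2d$
classes within which all distances modulo $\ell$ are at least $d$. The summands in
each class are bounded and conditionally independent. By Hoeffding's inequality,
$\PP(|\Psi(x)-\EE\{\Psi(x)\mid\Pi_m\}|\ge\varepsilon)$ decays exponentially in $\ell$.
Since $\ell\ge(\log m)^2$, with probability $1-o(1)$ we have
\begin{equation}\label{eq:conc}
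 |\Psi(x)-\EE\{\Psi(x)\mid\Pi_m\}|<\varepsilon\qquad
 \text{for all }x\in[-4\ell m,5\ell m].
\end{equation}

A translate of $\psi$ covers exactly two consecutive points of $s+\ell\ZZ$. Thus each
background function contributes at least as much to $P(s)$ as to $Q(s)$. A link with
amplitude $a$ contributes at most $2(2a)^p$ to $Q(s)$. So, for all relevant $s$,
$$H(s)\le(Q(s)-P(s))_+\le2^{p+1}\sum a^p,$$
where the sum runs over the links with shift in $[-14\ell m,6\ell m]$. Their
amplitudes have intensity at most $21\lambda a^{-2}\rd a$. By \eqref{eq:tail}, the
right-hand side exceeds $\varepsilon$ with probability at most $C\lambda$. With
\eqref{eq:conc}, we obtain $\PP(E_\pm)\le C\lambda+o(1)$.

On the other hand, with probability $(\lambda/2)e^{-\lambda/2}\ge\lambda/4$, exactly
one link has a shift in $(-4\ell m,-3\ell m]$ and an amplitude $a\in[1,2]$. Its two
pieces start in the windows defining $E_-$ and $E_+$, respectively. Let $x$ be one of
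the starting points and $s\in[x,x+\ell)$. Put $y_i=(aR_i)^p\in[1,4^p]$, where
$R_1,R_2$ belong to this piece. The link contributes $y_1\vee y_2$ to $P(s)$ and
$y_1+y_2$ to $Q(s)$, and
$$e^{-(y_1\vee y_2)}-e^{-y_1-y_2}\ge e^{-4^p}(1-e^{-1})=4\varepsilon.$$
By \eqref{eq:tail}, except with conditional probability $O(\ell\sigma_m)=o(1)$, the
other functions add at most $\varepsilon$ to $P(s)$ for all these $s$. Their
contribution to $Q(s)$ can only increase $H(s)$. Then $H(s)\ge3\varepsilon$, and
\eqref{eq:conc} gives $\PP(E_-\cap E_+)\ge\lambda/4-o(1)$. Altogether,
$$\alpha_X(m)\ge\lambda/4-C\lambda^2-o(1).$$
For a small $\lambda$ depending on $p$ only, (ii) holds with $c_0=\lambda/8$.
\end{proof}

\begin{remark}
One threshold is not determined here. Suppose that $\beta_{\oX}(n)=O(n^{-\gamma})$. If
$\gamma>1$, then $X$ is absolutely regular by Corollary \ref{cor:transfer}. If
$\gamma<1/2$, then $X$ need not be strongly mixing by Theorem \ref{thm:add}. We leave
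the range $1/2\le\gamma\le1$ open.
\end{remark}
\medskip

Thus, unlike ergodicity and mixing, strong mixing and absolute regularity have to be
checked again when a nugget effect is added to or removed from a stationary
max-stable sequence. By Corollary \ref{cor:transfer}, no such check is needed if the
original sequence has summable $\alpha$-mixing coefficients.

\end{document}
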